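# Optimal randomized integer resource allocation with inverse marginal cost evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $D\ge n$ indivisible units to $n$ agents with smooth, strictly convex costs. As in the $\mathcal O(n\log n+n\log D)$ algorithm of Xu, Yan, Cai and Lin, evaluating a cost, its derivative or the inverse of its derivative takes one step. In this model we give a randomized algorithm that always finds an exact optimum and runs in expected time $\mathcal O(n\log D/\log n)$. This is linear for $D$ polynomial in $n$. For $D\ge n^{1+\varepsilon}$, with $\varepsilon>0$ fixed, it improves on the Frederickson–Johnson bound $\mathcal O(n+n\log(D/n))$ by a factor of order $\log n$. We prove that the running time is optimal for all large $n$. We also determine the leading constant: when $n$ and $\log D/\log n$ both tend to infinity, $(3+o(1))\,n\log D/\log n$ expected evaluations are necessary and sufficient. Deterministic algorithms in the same model need $\Omega(n\log(D/n))$ time.

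**Keywords:** Resource allocation; Randomized algorithm; Oracle complexity; Lower bound; Selection

## 1. Introduction

Economic dispatch, the distribution of testing effort and the apportionment of seats all require a fixed supply to be divided among competing agents [1,2]. When the supply consists of indivisible units, the task is an integer resource allocation problem (iRAP). Agent $i$ has a convex cost $F_i$ and receives an integer amount $x_i$ within prescribed limits. The amounts must add up to $D$, and $\sum_{i=1}^nF_i(x_i)$ is to be minimized.

Since $D$ may be much larger than $n$, the dependence on $D$ has received most attention. Galil and Megiddo [3] obtain $\mathcal O(n\log^2D)$, and Shi, Zhang and Qin [4] obtain $\mathcal O(n\log n\log D)$. Xu, Yan, Cai and Lin [1] reach $\mathcal O(n\log n+n\log D)$ by bisecting on the Lagrange multiplier. They evaluate the inverse of each derivative $F_i'$ in unit time, and their analysis takes the ratio between the upper and lower bounds on $F_i''$ to be below $nD$.

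The best general bound we know of is older. Frederickson and Johnson [5] achieve $\mathcal O(n+n\log(D/n))$ for $D\ge n$, which is optimal in the comparison model; see also Hochbaum [6]. Kaplan, Kozma, Zamir and Zwick [7] refine this to $\mathcal O(n+\sum_i\log(x_i^*+1))$, which has the same order when the optimum $x^*$ is balanced. Cheng and Eppstein [8] use unit-time rank computations, the discrete form of inverse evaluations, to obtain linear time for apportionment with nearly arithmetic divisor sequences. These results do not determine the complexity of general convex costs when inverse evaluations are available.

Our first contribution is a faster algorithm in the evaluation model of [1]. It is always correct, needs no bound on the curvature ratio, and has expected running time $\mathcal O(n+n\log_nD)$. Its expected number of evaluations is at most $(3+o(1))\,n\log_nD+\mathcal O(n)$ as $n\to\infty$.

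Our second contribution is a matching lower bound. For every $\varepsilon>0$, all large $n$ and all $D\ge n$, an always-correct randomized algorithm needs $(3-\varepsilon)\,n\log_nD-\mathcal O_\varepsilon(n)$ expected evaluations in the worst case. The hard instances have curvature ratio $\mathcal O(n^{1/3})$, so they belong to the class treated in [1]. We also show that no deterministic algorithm improves the order of the bound in [5], even with inverse evaluations.

Choosing pivots from a random sample is due to Floyd and Rivest [9]. The idea has been combined with counting for implicitly given sets by Matoušek [10], and for distributed data in [11,12]. The order $n\log_nD$ can already be reached by transferring their scheme to the iRAP, and we do not claim that idea. With two pivots per round, its usual analysis gives the constant $4$. The new ingredients are a potential function that gives the constant $3$ and a construction showing that $3$ cannot be lowered. Nested hard instances and resisting oracles are standard devices [11,13].

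Section 2 specifies the problem and the model. Section 3 presents and analyzes the algorithm, and Section 4 establishes the lower bounds. Section 5 compares the bounds, and Section 6 concludes. The longer proofs are in the Appendix. We treat only the centralized problem of [1].

**Notation:** $\log$ has base $2$, and $\log_nD=\log D/\log n$. We write $e_j$ for the $j$-th unit vector, $\mathbf 1[\cdot]$ for an indicator, and $y_+=\max\{y,0\}$.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries for selection

We use one result from the literature.

**Lemma 1** ([5]; Theorem 4.1 in [7]). *Given $n$ sorted lists whose entries can be accessed in constant time, a set of $k$ smallest entries can be found in $\mathcal O(n+k)$ time.*

### 2.2. Resource allocation problem and oracle model

For $n\ge2$ and an integer $D\ge1$, the iRAP is

$$
\min\ \sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^nx_i=D,\qquad x_i\in\{0,1,\dots,\bar x_i\}. \tag{1}
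$$

The $\bar x_i$ are positive integers with $\bar x_i\le D\le\sum_j\bar x_j$. General integer limits reduce to this form by translating the variables and truncating the upper limits. Then $D$ is the supply left after the lower limits are met.

**Assumption 1.** Each $F_i$ is twice continuously differentiable, and $F_i''>0$ on $[0,\bar x_i]$.

This is the assumption of [1]. Let $J_i=F_i'$, and define

$$
\phi_i(\lambda)=\begin{cases}0,&\lambda<J_i(0),\\ J_i^{-1}(\lambda),&J_i(0)\le\lambda\le J_i(\bar x_i),\\ \bar x_i,&\lambda>J_i(\bar x_i).\end{cases}
$$

**Assumption 2.** The costs are accessed through two kinds of *calls*, each taking unit time.

- A *quantity call* $(i,x)$, with real $x\in[0,\bar x_i]$, returns $F_i(x)$ and $J_i(x)$.
- A *price call* $(i,\lambda)$ returns $\phi_i(\lambda)$.

These are the evaluations made by Algorithms 1 and 2 of [1]. Arithmetic, comparison and rounding also take unit time, as does drawing a uniform element of $\{1,\dots,N\}$ for $N\le nD$. Both assumptions are in force throughout. Our lower bounds on calls allow unlimited computation with the exact real answers.

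## 3. Centralized algorithm

### 3.1. Sampling based algorithm

The algorithm has two stages. The first solves a nearby selection problem, in which one price call counts all the items of an agent below a given pivot. The second converts its solution into an optimum of (1).

An *item* is a pair $(i,t)$ with $t\in\{1,\dots,\bar x_i\}$, and its *key* is $J_i(t-\frac12)$. Items are ordered by key, with ties broken by agent index. If an item of agent $j$ has key $\lambda$, then the number of items of agent $i$ strictly preceding it is

$$
y_i=\begin{cases}\lfloor\phi_i(\lambda)+\frac12\rfloor,&i<j,\\[2pt] \lceil\phi_i(\lambda)-\frac12\rceil,&i\ge j.\end{cases} \tag{2}
$$

Algorithm 1 finds the $D$ smallest items. It keeps vectors $x^-\le x^+$, and calls $(i,t)$ *live* if $x_i^-<t\le x_i^+$. Put

$$
a=D-\sum_ix_i^-,\qquad b=\sum_ix_i^+-D,
$$

so that $a+b$ items are live. The parameters are

$$
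g=\lceil\log n\rceil+3,\qquad \rho=1+\lceil n/g^2\rceil,\qquad s=18g\rho. \tag{3}
$$

**Algorithm 1** (Selection with one pivot per round).

*Initialization:* $x^-=0$ and $x^+=\bar x$.

*Update:* While $a>0$ and $b>0$, perform the following round.

1. Draw $s$ live items uniformly and independently, and evaluate their keys.
2. Set $\mu=s\min\{a,b\}/(a+b)$, $\sigma=\max\{\sqrt{g\mu},g\}$ and $r=\lceil\mu+\sigma\rceil$.
3. Take as pivot the $r$-th smallest sample if $a\le b$, and the $r$-th largest otherwise, counting repetitions. Let $j$ be its agent.
4. Compute $y$ from (2) with $n$ price calls.
5. If $\sum_iy_i<D$, set $x^-=y+e_j$. Otherwise set $x^+=y$.

*Output:* $z=x^-$ if $a=0$, and $z=x^+$ otherwise.

The pivot exists because $\mu\le s/2$ and $g\le s/36$ imply $1\le r\le s$.

For the second stage, let $\Delta_i(t)=F_i(t)-F_i(t-1)$, $1\le t\le\bar x_i$, be the marginal costs. Corrections from a coarse solution to an exact one also appear in [1,8].

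**Algorithm 2** (Exact correction).

1. Compute $\lambda^\circ=\max\{J_i(z_i-\frac12):z_i\ge1\}$.
2. For each $i$, find $c_i=|\{t:\Delta_i(t)\le\lambda^\circ\}|$ by inspecting those of $\Delta_i(z_i)$ and $\Delta_i(z_i+1)$ that are defined.
3. Let $k=D-\sum_ic_i$. Using Lemma 1, add to $c$ the $k$ cheapest unallocated units if $k>0$, or remove the $-k$ most expensive allocated units if $k<0$. Output the result.

**Theorem 1.** *For every outcome of the random choices, Algorithms 1 and 2 terminate with an optimal solution of (1). Algorithm 2 takes $\mathcal O(n)$ time.*

The proof is in the Appendix.

**Remark 1.** The algorithms use only that each $J_i$ is continuous and strictly increasing. No curvature bound enters their running time.

### 3.2. Computational complexity analysis

A round moves only one end of the live range, so $a+b$ need not fall by more than a constant factor. However, an end that is already close to the target makes the next pivot more accurate. We account for both effects with the potential

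$$
\Psi=ab\min\{a,b\}.
$$

**Lemma 2.** *No round increases $\Psi$. Given any past, a round reduces $\Psi$ to at most $\Psi/\rho$ with probability at least $1-2/g$.*

The proof is in the Appendix. The lemma yields our upper bound.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithms 1 and 2 solve (1) in expected time $\mathcal O(n+n\log_nD)$. The expected number of calls is at most*

$$
(3+o(1))\,n\log_nD+\mathcal O(n),
$$

*where $o(1)$ depends only on $n$ and tends to zero as $n\to\infty$.*

**Proof.** Initially $a=D$ and $b\le nD$, so $\Psi\le nD^3$. The loop ends once the integer $\Psi$ is below $1$. By Lemma 2, the expected number of rounds is at most

$$
\frac{1}{1-2/g}\left(1+\frac{\log(nD^3)}{\log\rho}\right). \tag{4}
$$

Since $g\ge4$ and $\rho\ge\max\{2,n/g^2\}$, this is $\mathcal O(1+\log_nD)$ for all $n\ge2$. It is at most $(1+o(1))(3\log_nD+2)$ as $n\to\infty$.

By (3), $s\le36g+18n/g=\mathcal O(n/\log n)$. A round therefore makes $n+s=(1+o(1))n$ calls. After computing the prefix sums of $x_i^+-x_i^-$, we draw each sample by a binary search in $\mathcal O(\log n)$ time. Sorting the samples takes $\mathcal O(s\log s)$ time, and $r$ can be found in $\mathcal O(s)$ steps by comparing squares. Thus a round takes $\mathcal O(n)$ time. Multiplying by (4) and adding the cost of Algorithm 2 proves both claims. □

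## 4. Lower bounds

Throughout this section $D\ge n$ and $\bar x_i=D$ for all $i$.

### 4.1. Instances defined by conjugate functions

Fix integers $d_i\in\{\lfloor D/n\rfloor,\lceil D/n\rceil\}$ with sum $D$. Given $G_i\in C^2(\mathbb R)$ with $G_i''\ge\frac12$, define

$$
F_i(x)=\max_\lambda\{(x-d_i)\lambda-G_i(\lambda)\}.
$$

At $x=d_i+G_i'(\lambda)$ we have

$$
J_i(x)=\lambda,\qquad F_i(x)=\lambda G_i'(\lambda)-G_i(\lambda),\qquad F_i''(x)=1/G_i''(\lambda), \tag{5}
$$

and $\phi_i(\lambda)$ is the projection of $x$ onto $[0,D]$. In particular, Assumption 1 holds.

A price call prescribes $\lambda$, and a quantity call prescribes $G_i'(\lambda)$. Either determines a unique $\lambda$, at which we say that the call *lands*. We strengthen the oracle so that every call returns $(\lambda,G_i(\lambda),G_i'(\lambda))$. Let $\lambda^*$ be the unique zero of $\sum_iG_i'$.

**Lemma 3.** *Suppose that $G_i(\lambda)=\lambda^2/2$ for $|\lambda|\ge\lfloor D/n\rfloor$, and that all $G_i'(\lambda^*)$ are integers. Then $x_i^*=d_i+G_i'(\lambda^*)$ is the unique optimum of (1).*

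**Proof.** Monotonicity gives $|\lambda^*|\le\lfloor D/n\rfloor$ and $|G_i'(\lambda^*)|\le\lfloor D/n\rfloor$. So the $x_i^*$ are nonnegative integers with sum $D$. By (5), $x_i^*$ is the unique minimizer of $F_i(x)-\lambda^*x$. Summing over $i$ proves the claim. □

We perturb the $G_i$ by compactly supported functions. This ensures that even an exact value of $F_i$ reveals nothing about perturbations away from the landing point.

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. Fix an integer $K\ge\max\{8,\ 4\|\chi'\|_\infty+2\|\chi''\|_\infty\}$. For $I=(c,c+\ell)$, put $\chi_I(\lambda)=\chi((\lambda-c)/\ell)$. For $f\in C^2$, the product rule gives

$$
|f'|\le\ell/K\ \text{ and }\ |f|\le\ell^2/K\ \text{ on }I\quad\Longrightarrow\quad|(\chi_If)''-\chi_If''|\le\tfrac12. \tag{6}
$$

Finally, fix a convex $C^2$ function $\psi$ with $\psi(t)=t_+$ for $|t|\ge1$.

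### 4.2. Randomized algorithms

The construction uses nested price intervals that shrink by about $n^{1/3}$ per level. At each level, every agent's demand has one hidden steep rise. We will show that almost every agent must then be called either once at the next level or twice at the current one. Both alternatives cost about $n$ calls per level.

Fix an integer $L\ge3$, let $n$ be large, and set

$$
h=\lceil n^{1/3}\rceil,\quad W=\lceil\log n\rceil,\quad m=KhW,\quad B=20m,\quad \ell_k=nB^{L-k},\quad \Lambda=K\ell_0.
$$

**Cells.** A cell of depth $k\in\{0,\dots,L\}$ is an open interval of length $\ell_k$. Each cell $v$ has a *halo* $\hat v\supseteq v$. The only cell of depth $0$ is $(0,\ell_0)$, which is its own halo.

In a cell $u=(c,c+\ell_k)$ with $k<L$, use the local coordinate $t=(\lambda-c)/\ell_{k+1}\in(0,B)$. For each $j=m,\dots,2m-1$, the cell has a child and a corresponding halo

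$$
v=\{5j+2<t<5j+3\},\qquad \hat v=\{5j<t<5j+5\}.
$$

The numbers $5j+1$ and $5j+4$ are the two *sites* of $v$. Let $\mathcal P$ be the set of all $2m$ sites. The halos of the children are disjoint and lie where $\chi_u=1$.

A *leaf* is an interval $(\zeta-\frac12,\zeta+\frac12)$ whose center $\zeta$ is an integer in a cell of depth $L$. All cells have integer endpoints, so each leaf lies in its cell.

**Gadgets.** For each agent $i$ and each cell $u$ of depth $k<L$, draw an independent uniform *label*

$$
(A,M,P)\in\{1,\dots,W\}\times\{1,\dots,WB\}\times\mathcal P,
$$

and define

$$
\gamma_{i,u}(\lambda)=\chi_u(\lambda)\,h\ell_{k+1}^2\,\bigl[At+M+\psi(t-P)\bigr].
$$

The random affine term will conceal $P$ from a single call. On each child $v$ of $u$, this function is affine, with

$$
\gamma_{i,u}'=h\ell_{k+1}\bigl(A+\mathbf 1[P\text{ lies to the left of }v]\bigr). \tag{7}
$$

Independently, draw $\theta$ uniformly from $\{1,\dots,\ell_0\}$. With $U=(-\Lambda/2,\Lambda/2)$, the *gadget* is the family

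$$
\Gamma_i(\lambda)=-\theta\lambda\,\chi_U(\lambda)+\sum_u\gamma_{i,u}(\lambda),\qquad i=1,\dots,n.
$$

It is *valid* if $\sum_i(\zeta+\Gamma_i'(\zeta))=0$ for some leaf center $\zeta$. That leaf is then the *true leaf*.

**Lemma 4.** *Each $\Gamma_i$ vanishes outside $U$, is affine with integer slope on every leaf, and satisfies $\frac12\le1+\Gamma_i''\le\frac32+h\|\psi''\|_\infty$. The gadget is valid with probability at least $20^{-L}/2$.*

A *filling* is a family of $C^2$ functions $H_i$ with $H_i''\ge-\frac12$, such that $H_i$, $H_i'$ and $H_i''$ vanish outside the leaves. The next lemma is the core of the lower bound.

**Lemma 5.** *For each fixed $L$ there are numbers $\epsilon_L(n)$, tending to zero as $n\to\infty$, with the following property. Fix a filling and a deterministic strategy that makes calls to $G_i=\lambda^2/2+\Gamma_i+H_i$. Over the random gadget, the probability that all three conditions below hold is at most $\epsilon_L(n)$:*

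1. *the gadget is valid;*
2. *the strategy halts, and its last call lands in the true leaf;*
3. *fewer than $(L-2)n$ calls land in $U$ outside the true leaf.*

Lemmas 4 and 5 are proved in the Appendix. Nesting gadgets gives the lower bound.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every $\varepsilon>0$, there are $n_0$ and $C$ with the following property. Let $n\ge n_0$ and $D\ge n$. Suppose that a randomized algorithm finds an optimum with probability at least $p$ on every instance with $\bar x_i=D$ and $c_0n^{-1/3}\le F_i''\le2$. Then, on some such instance, its expected number of calls is at least*

$$
(3p-\varepsilon)\,n\log_nD-Cn.
$$

**Proof.** Choose $L$ with $3(L-2)/(L+3)>3-\varepsilon/2$, and let $S=\lfloor\log(D/n)/\log\Lambda\rfloor$.

We place $S$ generations of gadgets. A gadget of generation $j$ with center $c$ has scale $\omega=\Lambda^{S-j}$ and contributes $\omega^2\Gamma_i((\lambda-c)/\omega)$ to $G_i$. Generation $1$ has one gadget, centered at $0$. For $j<S$, each scaled leaf of a gadget of generation $j$ is the interval of one gadget of generation $j+1$. All gadgets are drawn independently, each conditioned on being valid. Let $G_i$ be $\lambda^2/2$ plus all the contributions.

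A gadget is affine on its leaves, so at any point at most one gadget has a nonzero second derivative. Lemma 4 and (5) therefore give the stated bounds on $F_i''$.

Following true leaves from generation $1$ selects one *true gadget* in each generation. If a true gadget has center $c$, then by induction its ancestors are affine on its interval, with slopes whose total over all agents is $-nc$. Hence $\lambda^*$ is the center of the last true leaf, which is an integer. All slopes are integers, so each $G_i'(\lambda^*)$ is an integer. Since $\Lambda^S\le\lfloor D/n\rfloor$, Lemma 3 applies.

When the algorithm outputs a feasible $x$, append the quantity call $(1,x_1)$. With probability at least $p$, this last call lands at $\lambda^*$. Let $N_j$ count the calls that land in the interval of the true gadget of generation $j$ but outside its true leaf. No call is counted twice.

Fix $j$. The earlier generations determine which gadget of generation $j$ is true. Condition on all other gadgets and on the algorithm's random choices. On the interval of the true gadget, after rescaling and subtracting known affine functions, the $G_i$ have the form in Lemma 5 with a fixed filling. Calls landing elsewhere have known answers. The algorithm thus induces a deterministic strategy. Extend it to invalid gadgets by halting once the answers are inconsistent with every valid gadget. By Lemmas 4 and 5,

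$$
\Pr[N_j\ge(L-2)n]\ \ge\ p-2\cdot20^L\epsilon_L(n)=p-o(1).
$$

The original algorithm therefore makes at least $S(p-o(1))(L-2)n-1$ calls on average over these instances. This bound is trivial if $S=0$. Since $\log\Lambda=(L/3+1+o(1))\log n$, for large $n$ the average is at least

$$
(3p-\varepsilon)\,n(\log_nD-1)-Ln.
$$

Some instance attains at least the average, which proves the theorem with $C=L+3$. □

Let $Q(n,D)$ be the least worst-case expected number of calls of an always-correct algorithm for (1).

**Corollary 1.** *Under Assumptions 1 and 2, as $n\to\infty$ and $\log_nD\to\infty$,*

$$
Q(n,D)=(3+o(1))\,n\log_nD.
$$

*For all sufficiently large $n$ and all $D\ge n$, the optimal worst-case expected running time is $\Theta(n\log_nD)$.*

**Proof.** Combine Theorem 2 with Theorem 3 for $p=1$. When $\log_nD$ is bounded, the time bound follows because writing the output takes $\Omega(n)$ steps. □

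### 4.3. Deterministic algorithms

The improvement in Theorem 2 requires randomization, even for well-conditioned costs.

**Theorem 4.** *For all $D\ge n\ge2$, every deterministic algorithm for (1) makes at least $\frac n6\lfloor\log_{4K}(D/n)\rfloor$ calls on some instance with $\bar x_i=D$ and $\frac23\le F_i''\le2$. Here $K$ is the absolute constant of Section 4.1.*

The proof is in the Appendix.

## 5. Computational complexity comparison

Table 1 compares the proved bounds for $D\ge n$. We report no timing experiments.

**Table 1.** Running times. In the last column, $\beta>1$ is fixed.

| Result | Price calls | Time | $D=n^\beta$ |
|---|---|---|---|
| Shi et al. [4] | no | $\mathcal O(n\log n\log D)$ | $\mathcal O(n\log^2n)$ |
| Xu et al. [1] | yes | $\mathcal O(n\log n+n\log D)$ | $\mathcal O(n\log n)$ |
| [5–7], worst case | no | $\mathcal O(n+n\log(D/n))$ | $\mathcal O(n\log n)$ |
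| Theorem 4, deterministic | allowed | $\Omega(n\log(D/n))$ | $\Omega(n\log n)$ |
| Theorem 2, expected | yes | $\mathcal O(n\log_nD)$ | $\mathcal O(n)$ |
| Corollary 1, expected, large $n$ | allowed | $\Omega(n\log_nD)$ | $\Omega(n)$ |

The gain over [5–7] depends on cheap price calls. These are available, for example, for any mixture of costs $a_i(1+x)^{p_i}$ and $a_ie^{-b_ix}$ with $a_i,b_i>0$ and $p_i>1$, where $\phi_i$ has a closed form. If $\phi_i$ must be computed by binary search, we claim no improvement.

## 6. Conclusions

With unit-cost inverse evaluations, and for large $n$ and $D\ge n$, the iRAP has randomized complexity $\Theta(n\log_nD)$ and deterministic complexity $\Theta(n+n\log(D/n))$. When $n$ and $\log_nD$ both grow, the optimal expected number of evaluations is asymptotic to $3n\log_nD$. It remains open to determine the leading constant for fixed $n$, and for costs whose curvature ratio is bounded independently of $n$.

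## Appendix

**Proof of Theorem 1.** The point $t-\frac12$ is interior to $[0,\bar x_i]$. Hence $J_i(t-\frac12)-\lambda$ and $t-\frac12-\phi_i(\lambda)$ have the same sign, which gives (2).

By induction, $x^-$ and $x^+$ are the count vectors of two initial segments of the item order, containing at most $D$ and at least $D$ items respectively. Every round removes the pivot from the live set. So Algorithm 1 terminates, and $z$ counts the $D$ smallest items. Their largest key is $\lambda^\circ$.

For $1\le t\le z_i-1$,

$$
\Delta_i(t)<J_i(t)<J_i(z_i-\tfrac12)\le\lambda^\circ.
$$

For $z_i+2\le t\le\bar x_i$,

$$
\Delta_i(t)>J_i(t-1)>J_i(z_i+\tfrac12)\ge\lambda^\circ.
$$

Thus step 2 of Algorithm 2 finds $c_i$ correctly, and $|c_i-z_i|\le1$. Consequently $|k|\le n$.

Step 3 applies Lemma 1 to the increasing lists $\Delta_i(c_i+1),\Delta_i(c_i+2),\dots$, or to $-\Delta_i(c_i),-\Delta_i(c_i-1),\dots$, padded with $+\infty$. It takes $\mathcal O(n)$ time. Since $c$ consists of all units with marginal cost at most $\lambda^\circ$, the output consists of $D$ units with the smallest marginal costs. These form a prefix of each agent's units, because $\Delta_i$ is strictly increasing. The cost of any feasible allocation is $\sum_iF_i(0)$ plus the marginal costs of $D$ distinct units, so the output is optimal. □

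**Proof of Lemma 2.** Neither $a$ nor $b$ increases, so $\Psi$ does not increase. Reversing the order of the live items exchanges the roles of $a$ and $b$, so assume $a\le b$. Then $\Psi=a^2b$. Let $N=a+b\le2b$, and let $R$ be the rank of the pivot among the live items. Note that both $\mu$ and $\sigma$ are at most $\sigma^2/g$.

The number of samples of rank at most $a$ is binomial with mean $\mu$. If $R\le a$, this number is at least $\mu+\sigma$. Chebyshev's inequality gives

$$
\Pr[R\le a]\le\mu/\sigma^2\le1/g.
$$

Let $w=\lceil3\sigma N/s\rceil$. If $a+w\ge N$, then $R\le a+w$ always. Otherwise, the number of samples of rank at most $a+w$ is binomial with mean $\mu+\sigma+d$ for some $d\ge2\sigma$. If $R>a+w$, this number is at most $r-1<\mu+\sigma$. Hence

$$
\Pr[R>a+w]\le\frac{\mu+\sigma+d}{d^2}\le\frac{2\sigma^2/g}{4\sigma^2}+\frac1{2\sigma}\le\frac1g.
$$

With probability at least $1-2/g$, therefore, $a<R\le a+w$. The new values are then $a'=a$ and $b'=R-1-a<3\sigma N/s$.

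*Case 1: $\sigma=g$.* Then $\Psi'\le a^2b'\le6ga^2b/s\le\Psi/\rho$.

*Case 2: $\sigma^2=g\mu=gsa/N$.* Then $\Psi'\le a(b')^2\le9ga^2N/s\le18ga^2b/s=\Psi/\rho$. □

**Proof of Lemma 4.** The function $f=h\ell_{k+1}^2[At+M+\psi(t-P)]$ is convex in $\lambda$. On its cell,

$$
|f'|\le2hW\ell_{k+1}\le\ell_k/K,\qquad |f|\le3hWB\ell_{k+1}^2\le\ell_k^2/K.
$$

By (6), $-\frac12\le\gamma_{i,u}''\le\frac12+h\|\psi''\|_\infty$. Since $\theta\le\Lambda/K$, (6) also gives $|(\theta\lambda\chi_U)''|\le\frac12$.

The term $\theta\lambda\chi_U$ is affine on $[0,\ell_0]$, each $\gamma_{i,u}$ is affine on the children of $u$, and cells of equal depth are disjoint. So at each point at most one term of $\Gamma_i$ has a nonzero second derivative. This proves the curvature bounds. The support claim is immediate, and the claim about leaves follows from (7).

Now fix the labels. The map

$$
\Theta(\lambda)=\lambda+\frac1n\sum_{i,u}\gamma_{i,u}'(\lambda)
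$$

is strictly increasing on $[0,\ell_0]$ and fixes both endpoints. The slopes (7) are multiples of $n$. Thus $\Theta$ maps the $m^L(n-1)$ leaf centers to distinct integers in $(0,\ell_0)$. The gadget is valid exactly when $\theta$ is one of these integers, which has probability $m^L(n-1)/(nB^L)\ge20^{-L}/2$. □

**Proof of Lemma 5.** Put $\delta=1/(4L)$ and assume $n\ge4L$. Calls landing outside $U$ can be recognized and answered in advance, so we delete them. We also truncate the run after $Ln$ calls.

We have $G_i''\ge\frac12$, so $\lambda^*$ is defined for every gadget. For a valid gadget it lies in the true leaf, since $\sum_iG_i'$ has opposite signs at the ends of that leaf.

Let $u_k$ be the cell of depth $k$ containing $\lambda^*$, if there is one. At the endpoints of a cell of depth $k$, the filling and all perturbations of depth at least $k$ have derivative zero. Hence $\theta$ and the labels of depth below $k$ determine whether $u_k$ exists and which cell it is.

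In Steps 1 and 2, fix $k\in\{0,\dots,L-2\}$. Condition on $\theta$ and the labels of depth below $k$, and suppose that $u=u_k$ exists. Condition further on the labels at all cells other than $u$. The labels $(A_i,M_i,P_i)$ at $u$ remain independent and uniform.

*Step 1: what a single call reveals.* Whether a given call lands in $u$ does not depend on the labels at $u$. Neither does the answer to a call that lands outside $u$.

Consider the first call to agent $i$ that lands in $u$, at local coordinate $t$. Put

$$
\alpha=A_i+\mathbf 1[P_i<t],\qquad \beta=M_i-P_i\,\mathbf 1[P_i<t].
$$

The call is *quiet* if

$$
|t-P_i|\ge1,\qquad 2\le\alpha\le W,\qquad 1\le\beta\le(W-1)B,
$$

and *loud* otherwise.

We record an enriched *history*. For a quiet call it records $(t,\alpha,\beta)$. For a loud call, and for every later call to that agent landing in $u$, it records the whole label. These records determine the answers. Indeed, for a quiet call the bracket in $\gamma_{i,u}$ has value $\alpha t+\beta$ and derivative $\alpha$ at $t$. Each record restricts the label of only one agent, so the labels remain independent given the history.

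For a given call, the labels that produce the quiet record $(t,\alpha,\beta)$ are exactly

$$
\bigl(\alpha-\mathbf 1[P<t],\ \beta+P\,\mathbf 1[P<t],\ P\bigr),\qquad P\in\mathcal P,\ |t-P|\ge1. \tag{8}
$$

Any label producing the record has this form. Conversely, the bounds on $\alpha$ and $\beta$ make every triple in (8) a legal label. All these labels give the same $G_i$ and $G_i'$ at the recorded point. Since $G_i'$ is strictly increasing, the call lands at that point under each of them, whichever its kind. Thus, after a quiet call, $P_i$ is uniform on $\{P\in\mathcal P:|t-P|\ge1\}$.

We next bound the probability of a loud call. The label is still uniform when the first call in $u$ is issued. The conditions on $\alpha$ and $\beta$ hold if $2\le A_i\le W-1$ and $B<M_i\le(W-1)B$. They therefore fail with probability at most $4/W$.

A price call has $|t-P_i|<1$ with probability at most $1/(2m)\le2/W$, since distinct sites are at least $2$ apart. For a quantity call, fix $M_i$ and $P_i$. The region $|t-P_i|<1$ meets no child of $u$, and on it

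$$
G_i'=C_i+\ell_{k+1}\bigl(t+hA_i+h\psi'(t-P_i)\bigr),
$$

where $C_i$ does not depend on the label. The image of the region is an open interval of length $(2+h)\ell_{k+1}\le2h\ell_{k+1}$. It moves by $h\ell_{k+1}$ when $A_i$ increases by one. So it contains the prescribed value of $G_i'$ for at most two values of $A_i$.

In either case, a first call is loud with probability at most $6/W$. The expected number of agents with a loud call is at most $6n/W$.

*Step 2: early calls rarely land near $\lambda^*$.* Let $v$ be a child of $u$. At a given moment, agent $i$ is *open for $v$* if either

- no call to $i$ has landed in $u$; or
- exactly one has, and it was quiet and landed outside $\hat v$.

An agent that stops being open never becomes open again. A call is *$k$-lucky* if $u_{k+2}$ exists, the call lands in $\hat u_{k+2}$, and at least $\delta n$ agents are open for $u_{k+1}$ just after it.

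We claim that, given the history up to and including a call, that call is $k$-lucky with probability at most

$$
\eta=\Bigl(1+\frac{n}{hB}\Bigr)\sqrt{\frac{4m}{\delta n}}. \tag{9}
$$

The landing point lies in the halo of at most one grandchild $w$ of $u$. If there is none, the call is not lucky. Otherwise, let $v$ be the parent of $w$. The history determines $w$, $v$ and the agents open for $v$. We may assume that at least $\delta n$ agents are open for $v$, and we must bound $\Pr[\lambda^*\in w]$.

Put $X_i=A_i+\mathbf 1[P_i\text{ lies to the left of }v]$. Condition also on the labels of the agents that are not open, and on $A_i$ for each agent with no call in $u$. For every open agent, $X_i$ now takes two consecutive integer values, each with probability at least $1/(2m)$:

- If the agent has no call in $u$, then $P_i$ is uniform on $\mathcal P$, and the two sites of $v$ give different values.
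- If it has one quiet call, then $X_i=\alpha-\mathbf 1[P_i<t]+\mathbf 1[P_i\text{ lies to the left of }v]$. This takes at most two values, which are consecutive. Since $t$ is outside $\hat v$, both sites of $v$ occur in (8) and lie on the same side of $t$. They give different values.

The $X_i$ are independent, so their sum has variance $V\ge\delta n/(4m)$. A Bernoulli variable of variance $v_0$ has characteristic function of modulus $(1-4v_0\sin^2(\xi/2))^{1/2}$. Fourier inversion therefore gives, for every integer $y$,

$$
\Pr\Bigl[\sum_iX_i=y\Bigr]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\sin^2(\xi/2)}\,d\xi\le\frac1{2\pi}\int_{\mathbb R}e^{-2V\xi^2/\pi^2}\,d\xi\le V^{-1/2}.
$$

Write $w=(\lambda_0,\lambda_0+\ell_{k+2})$. Between the endpoints of $w$, the function $\sum_iG_i'$ increases by exactly $n\ell_{k+2}$. By (7),

$$
\sum_iG_i'(\lambda_0)=C'+h\ell_{k+1}\sum_iX_i,
$$

where $C'$ is fixed by the conditioning. Thus $\lambda^*\in w$ confines $\sum_iX_i$ to a fixed interval of length $n/(hB)$. This proves the claim.

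Since $B=20m$, $m=KhW$ and $h^3\ge n$, we have

$$
\eta=\sqrt{\frac{4m}{\delta n}}+\frac1{10}\sqrt{\frac{n}{\delta KWh^3}}\ \longrightarrow\ 0\qquad(n\to\infty).
$$

The expected number of $k$-lucky calls is at most $\eta Ln$. The history also determines whether a call is the last of the truncated run. Hence the last call is $k$-lucky with probability at most $\eta$.

*Step 3: counting calls.* Now remove the conditioning. Let $\mathcal E$ be the event that, for every $k\le L-2$ for which $u_k$ exists, the truncated run satisfies the following:

- (a) at most $\delta n$ agents have a loud first call in $u_k$;
- (b) at most $\delta n$ calls are $k$-lucky;
- (c) the last call is not $k$-lucky.

By Markov's inequality and a union bound, $\mathcal E$ fails with probability at most

$$
\epsilon_L(n):=L\Bigl(\frac{6}{\delta W}+\frac{\eta L}{\delta}+\eta\Bigr)\longrightarrow0.
$$

Suppose that $\mathcal E$ and conditions 1 and 2 of the lemma hold. We show that condition 3 fails. All of $u_0,\dots,u_L$ exist and contain the true leaf.

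*Case 1: for some $k\le L-2$, at least $\delta n$ agents are open for $u_{k+1}$ at the end of the truncated run.* Then every call of that run landing in the true leaf is $k$-lucky. By (c) and condition 2, the run was really truncated, so it has $Ln$ calls. By (b), at least $(L-\delta)n$ of them miss the true leaf.

*Case 2: for every $k\le L-2$, there is a first call $\tau_k$ after which fewer than $\delta n$ agents are open for $u_{k+1}$.* For $0\le k<L$, let $q_{i,k}$ count the calls to $i$ that land in $\hat u_k\setminus\hat u_{k+1}$. These regions are disjoint and miss the true leaf.

Fix $k\le L-2$, and consider the agents that are not open for $u_{k+1}$ after call $\tau_k$. Discard those with a loud first call in $u_k$, those that received a $k$-lucky call, and the recipient of call $\tau_k$. At least $(1-3\delta)n-1$ agents remain.

Let $i$ be one of them. None of its calls up to $\tau_k$ landed in $\hat u_{k+2}$, because such a call would precede $\tau_k$ and be $k$-lucky. Since $i$ is not open and its first call in $u_k$ was quiet, it received either a call in $\hat u_{k+1}\setminus\hat u_{k+2}$ or two calls in $u_k\setminus\hat u_{k+1}$. Therefore

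$$
\min\{q_{i,k+1},1\}+(q_{i,k}-1)_+\ge1.
$$

Sum over these agents and over $k$, and use $q=\min\{q,1\}+(q-1)_+$. This gives

$$
\sum_i\sum_{k=0}^{L-1}q_{i,k}\ \ge\ (L-1)\bigl((1-3\delta)n-1\bigr)\ \ge\ (L-2)n.
$$

Condition 3 fails in both cases. □

**Proof of Theorem 4.** Put $n'=\lfloor n/2\rfloor\ge n/3$ and $S=\lfloor\log_{4K}(D/n)\rfloor$. An adversary maintains functions $G_i$ that agree with all answers so far and satisfy $\frac12\le G_i''\le\frac32$. It also maintains an open interval $I$, whose length $\ell$ is a power of $4K$. At the start of each stage:

- the center $c$ of $I$ is an integer, and $\lambda^*=c$;
- on $I$, each $G_i'(\lambda)-\lambda$ is an integer constant;
- at most $n'/2$ calls have landed in $I$.

Initially $G_i=\lambda^2/2$, $c=0$ and $\ell=(4K)^S$.

In a stage with $\ell>1$, the adversary answers from the current functions until the algorithm halts or a total of $n'$ calls have landed in $I$. At that moment it picks $n'$ agents with no call in $I$. Let $\ell'=\ell/(4K)$. Give the picked agents integers $s_i\in[0,3\ell']$ with sum $n\ell'$, and put $s_i=0$ for the others. Define

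$$
G_i^\pm(\lambda)=G_i(\lambda)\mp s_i(\lambda-c)\chi_I(\lambda).
$$

By (6), both families satisfy the curvature bounds. Both agree with all previous answers, because the modified agents have no call in $I$.

The zeros of $\sum_i(G_i^\pm)'$ are $c\pm\ell'$. By Lemma 3, the two instances have the unique optima

$$
x_i^\pm=d_i+G_i'(c)\pm(\ell'-s_i).
$$

These differ at every agent that was not picked. So a correct algorithm has not halted before $n'$ calls landed in $I$, and the stage contains at least $n'/2\ge n/6$ new calls.

The open intervals of length $\ell'$ centered at $c\pm\ell'$ are disjoint and lie where $\chi_I=1$. At most $n'/2$ calls have landed in one of them. The adversary adopts that interval and the corresponding family, which restores all three conditions. It can play $S$ stages, and the bound follows. □
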